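# Rank Volume and the Complexity of the Extended Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization, to high accuracy, of an arbitrary quadratic function over the intersection of a ball with a given region defined by $m$ quadratic constraints. The region is assumed regular, meaning that the gradients of the binding constraints are linearly independent. We introduce its *rank volume* $\Phi$, a product of ranks of combinations of the constraint matrices. Let at most $k$ constraints bind at a time. Given the list of binding sets, a randomized procedure solves the problem in time polynomial in $\Phi$, $k^k$ and the input length. Conversely, under the non-uniform exponential time hypothesis, *every* regular region requires time $\Phi^{\Omega(1)}$, up to a polynomial in $k^k$, the bit size and the logarithm of a condition number. These bounds characterize the classes of regular regions that are fixed-parameter tractable in $m$. When $k^k$ and the number of binding sets are polynomially bounded, they also characterize polynomial solvability: it holds exactly when the problem always has polynomially many strict local minimizers.

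**Keywords:** Quadratic minimization, trust region subproblem, computational complexity, local minimizers.

# 1 Introduction

The subject of this paper is the problem

$$\begin{array}{lll}(TR)&\text{minimize}&q_0(x)\\&\text{subject to}&x\in\Omega\\&&\|x-x^c\|^2\le r,\end{array}$$

where $q_0$ is a possibly indefinite quadratic function and $\Omega\subseteq\mathbb R^n$ is defined by $m$ quadratic inequalities or equations. We regard $\Omega$ as given, let the objective and the ball vary, and ask how the cost of solving $(TR)$ depends on $\Omega$.

The case of one convex constraint goes back to Celis, Dennis and Tapia [9]. Building on Sturm and Zhang [21], Ye and Zhang [24] found several classes of constraints under which any quadratic objective can be minimized in polynomial time, and they asked about the complexity of the general two-constraint problem. Their semidefinite programming approach has since been extended to non-intersecting linear constraints [8] and to hollows [23]; see [7] for recent work.

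A second approach is algebraic. Barvinok [1] and Grigoriev and Pasechnik [11] treated feasibility for a fixed number of quadratic equations, the latter in $n^{O(m)}$ operations. Bienstock [4] proved polynomial solvability of $(TR)$ for each fixed $m$, and Sakaue et al. [20] gave an eigenvalue method for two constraints. Bienstock and Michalka [5] allowed a fixed number of spherical constraints and many linear ones, provided that few faces meet the ball.

These results give sufficient conditions for tractability. They do not tell us which regions need an exponent growing with $m$, or whether further easy regions remain to be discovered. Hardness is known for particular regions, such as the orthant [17], and hardness of approximation is known for broad families of norm balls [3]. Lower bounds valid for every choice of a sparsity pattern were proved by Grohe [12] and Marx [16] for constraint satisfaction, and by Faenza, Muñoz and Pokutta [10] for quadratic constraints. In those results the reduction chooses the constraints. Here all coefficients of the constraints are prescribed.

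We show that the relevant quantity is a product of ranks. For a set of simultaneously binding constraints, take the linear span of their matrices and choose a basis for which the product of the ranks is least. The largest such product is the *rank volume* $\Phi$. Let $F$ be the number of binding sets and $k$ their largest cardinality. Suppose that $\Omega$ is regular, and let $L$ bound its bit size and the logarithm of its condition number. We prove the following.

**(1)** Given the binding sets, $(TR)$ can be solved by a randomized procedure in time polynomial in $\Phi$, $F$, $k^k$, the input length and the number of digits of accuracy.

**(2)** Problem $(TR)$ over $\Omega$ can express every Subset Sum instance with about $\frac1{24}\log\Phi-k\log 2k-2\log n$ items. Under the non-uniform exponential time hypothesis, solving it to polynomially many digits therefore takes time $\Phi^{\Omega(1)}/(k^kL)^{O(1)}$. For convex inequalities and a region of radius at most $2^L$, only the objective needs to vary.

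**(3)** The largest possible number of strict local minimizers of $(TR)$ lies between two fixed powers of $\Phi$, up to a polynomial in $n$, $F$ and $k^k$.

Thus, within these factors and under the stated hypothesis, there is no regular region on which any method improves more than polynomially on the enumeration of local minimizers.

Section 2 introduces the rank volume. Sections 3 and 4 prove (1) and (2). Section 5 contains (3), the resulting classification, and some examples.

**Notations:** We use $\|\cdot\|$ for the Euclidean and spectral norms, and logarithms have base 2. For a symmetric matrix $B$ we write $B[x]=x^TBx$. All data are rational and densely encoded unless stated otherwise. An exponent $O(1)$ is an absolute constant.

# 2 The rank volume

Let $q_i(x)=x^TQ_ix-2b_i^Tx+c_i$ for $i=0,\dots,m$. The nonempty region $\Omega$ is given by $m$ constraints, each of the form $q_i(x)\le0$ or $q_i(x)=0$. We identify $\Omega$ with this description.

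The *binding set* of $x\in\Omega$ is $\{i\ge1\mid q_i(x)=0\}$. Let $\mathcal F$ be the family of binding sets, let $F=|\mathcal F|$, and let $k\ge1$ be their largest cardinality. For an index set $J$ define

$$\Phi(J)=\min\Big\{\prod_{j=1}^s\operatorname{rank}B_j\ \Big|\ B_1,\dots,B_s\text{ is a real basis of }\operatorname{span}\{Q_i\mid i\in J\}\Big\},$$

where an empty product is 1. The rank volume of $\Omega$ is $\Phi=\max_{J\in\mathcal F}\Phi(J)$. Clearly $\Phi\le n^k$.

The region is *regular* if, at every feasible point, the gradients of the binding constraints are linearly independent. By Sard's theorem this holds for almost all $c_1,\dots,c_m$.

Let $L\ge2$ be at least the encoding length of the constraints. A point $x^0\in\Omega$ is *$L$-conditioned* if

- $\|x^0\|\le2^L$;
- each non-binding constraint has slack at least $2^{-L}$;
- the binding gradients are independent, and their matrix has least singular value at least $2^{-L}$.

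The *size* of a regular region is the least integer $L$ for which each $J\in\mathcal F$ is the binding set of an $L$-conditioned point.

A point is *$\eta$-feasible* if it violates no constraint of $(TR)$ by more than $\eta$. An *$\eta$-solution* is a rational $\eta$-feasible point whose objective value exceeds the optimal value by at most $\eta$. To *solve* $(TR)$ is to return an $\eta$-solution whenever the problem is feasible, with $\eta\in(0,1)$ given in binary. This is the notion of accuracy used in [4].

Our first lemma is a variant of a standard argument on locally linearly dependent operators; compare [6].

**Lemma 1** *Let $C_1,\dots,C_s$ be symmetric matrices, and let $X\in\mathbb R^{n\times p}$ maximize the rank of*

$$M(X)=[C_1X,\dots,C_sX].$$

*If $u=(u_1,\dots,u_s)$ is a nonzero vector in the kernel of $M(X)$, then each matrix $C(u,j)=\sum_i(u_i)_jC_i$, $j=1,\dots,p$, has rank less than $sp$.*

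**Proof.** For every $X'$, the vector $M(X')u$ lies in the range of $M(X)$. Otherwise, for small $t\ne0$, the range of $M(X+tX')$ would contain this vector together with a slightly perturbed basis of the range of $M(X)$, contradicting maximality. Taking $X'=ve_j^T$ shows that $C(u,j)v$ lies in the range of $M(X)$ for every $v$. This range has dimension less than $sp$.

**Q.E.D.**

**Lemma 2** *The span of finitely many rational symmetric matrices has a rational basis $B_1,\dots,B_s$ of polynomial bit size such that, for all real $\alpha\ne0$,*

$$\operatorname{rank}\sum_j\alpha_jB_j\ \ge\ \frac1{2s}\max\{\operatorname{rank}B_j\mid\alpha_j\ne0\}.\tag{1}$$

*It can be found in randomized polynomial time, with exponentially small failure probability. The product of its ranks is at most $(2s)^s$ times the minimum.*

**Proof.** Start from a basis $C_1,\dots,C_s$ chosen among the given matrices. For each $p=1,\dots,n+1$, choose an integer $X$ maximizing the rank of $M(X)$. This amounts to avoiding the zeros of a minor of degree at most $n$, so random entries of polynomial length suffice. Collect all the matrices $C(u,j)$, with $u$ running through a rational basis of the kernel.

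Suppose that $C=\sum_i\alpha_iC_i$ has rank $\rho\ge1$. For $p=\rho+1$ there is $z\ne0$ with $CXz=0$. Then $u=(\alpha_1z,\dots,\alpha_sz)$ is in the kernel, and $C(u,j)=z_jC$. By Lemma 1, $C$ is a combination of collected matrices of rank at most $s(\rho+1)\le2s\rho$.

Sort the collected matrices by increasing rank and extract a basis greedily. Each collected matrix is a combination of basis elements of no larger rank, which proves (1).

Finally, the matrix expressing an optimal basis in terms of the $B_j$ has a nonzero term in its determinant. Applying (1) along the corresponding permutation gives the last assertion.

**Q.E.D.**

# 3 A solution procedure

Let $L_0$ be the encoding length of $(TR)$ and $\eta$.

**Theorem 1** *There is a randomized procedure that solves $(TR)$ with probability at least $2/3$ and has the following running times.*

*(a) If $\Omega$ is regular and the list $\mathcal F$ is given, it takes $\big(F(2k)^k\Phi L_0\big)^{O(1)}$ bit operations.*

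*(b) For arbitrary $\Omega$, with no list, it takes $\big((2m)^m\Phi(\{1,\dots,m\})L_0\big)^{O(1)}$ bit operations.*

As in [11, 20], we eliminate $x$ from the KKT conditions. The gain comes from the fact that a multiplier attached to a matrix of low rank occurs with low degree.

We quote two facts from [2, Chapters 12–14].

**(A)** The real zero set of a polynomial of degree $d\ge2$ in $v$ variables has at most $d^{O(v)}$ connected components. For integer coefficients of length $\sigma$, algebraic points meeting every component can be computed in $d^{O(v)}\sigma^{O(1)}$ bit operations. From their univariate representations, signs and approximate values of given polynomials can be computed in polynomial time.

**(B)** Consider a set defined by at most $2^v$ polynomial conditions of degree at most $v$ in at most $v$ variables. Its coordinate projections can be defined by $2^{v^{O(1)}}$ polynomials of degree $2^{v^{O(1)}}$.

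## 3.1 Perturbation

Add $\theta_0\|x\|^2-2\theta^Tx$ to the objective, and increase $r$ by a parameter $\theta'$. In case (b), also split each equation into two inequalities and relax every inequality by its own parameter. In this section $q_i,Q_i,b_i$ refer to the perturbed problem, and the ball counts as a constraint.

For an index set $J$ put

$$Q(\lambda)=Q_0+\sum_{i\in J}\lambda_iQ_i,\qquad b(\lambda)=b_0+\sum_{i\in J}\lambda_ib_i,\qquad x(\lambda)=Q(\lambda)^{-1}b(\lambda),$$

$$Z_J=\{\lambda\mid\det Q(\lambda)\ne0,\ q_i(x(\lambda))=0\text{ for }i\in J\}.$$

**Lemma 3** *In either case of Theorem 1, and even for real data, the following holds for all parameters outside a hypersurface of degree $2^{(n+m)^{O(1)}}$. Each local minimizer of the perturbed problem, with binding set $J$, equals $x(\lambda)$ for an isolated point $\lambda$ of $Z_J$.*

**Proof.** Let $M_J$ be the manifold on which the constraints in $J$ vanish and have independent gradients. For almost all parameters the perturbed problem is regular. In case (a), this is Sard's theorem for $\|x-x^c\|^2$ on the manifolds belonging to $\Omega$. In case (b), it is Sard's theorem for the maps $(q_i)_{i\in J}$. A local minimizer then lies in $M_J$ and satisfies $Q(\lambda)x=b(\lambda)$ for some $\lambda$.

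Fix the perturbed constraints. The last equation determines $\theta$ from $(x,\lambda,\theta_0)$. It thus defines a smooth map $(x,\lambda,\theta_0)\mapsto(\theta,\theta_0)$ from the $(n+1)$-dimensional manifold $M_J\times\mathbb R^J\times\mathbb R$ to $\mathbb R^{n+1}$.

The critical values of this map form a null set. So does the image of $\{\det Q(\lambda)=0\}$, since for fixed $(x,\lambda)$ only finitely many $\theta_0$ make the determinant vanish. For all other parameters, the pairs $(x,\lambda)$ in the fiber are isolated and have $Q(\lambda)$ nonsingular. Independence of gradients is an open condition, so each such $\lambda$ is isolated in $Z_J$.

The excluded parameters form a null set, and they are a union of projections of sets described by the constraints, the KKT equations and determinants. By (B), this null set is described by $2^{(n+m)^{O(1)}}$ nonzero polynomials of degree $2^{(n+m)^{O(1)}}$. It lies in the zero set of their product.

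**Q.E.D.**

## 3.2 Equations with unequal degrees

Algorithms that exploit separate degree bounds are well known; see [19]. What we need follows from (A) by a substitution.

**Lemma 4** *Let $P_0,\dots,P_\kappa$ be polynomials in $\lambda\in\mathbb R^\kappa$ whose degree in $\lambda_j$ is less than $d_j$, where $2\le d_j\le2n+3$. The set $\{P_0\ne0,\ P_1=\dots=P_\kappa=0\}$ has at most $(n\kappa^\kappa d_1\cdots d_\kappa)^{O(1)}$ isolated points. For rational coefficients, a finite subset containing them can be computed in time polynomial in this bound and the length of the coefficients.*

**Proof.** Put $w=\kappa\lceil\log(2n+3)\rceil$. Replace $\lambda_j$ by $\lceil\log_wd_j\rceil$ variables $\lambda_{j,0},\lambda_{j,1},\dots$, linked by the equations $\lambda_{j,a+1}=\lambda_{j,a}^w$. The total number $v$ of variables satisfies

$$v\le w,\qquad w^v\le w^\kappa d_1\cdots d_\kappa .$$

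Writing exponents in base $w$ turns each $P_i$ into a polynomial of degree at most $w^2$. Add one variable $z$ with $zP_0=1$, and sum the squares of all the equations. The resulting zero set is homeomorphic to the original set.

Now (A) gives the bound $w^{O(v)}$. It remains to note that $(\log n)^\kappa\le\kappa^{2\kappa}$ if $\kappa^2\ge\log n$, and that $(\log n)^\kappa=O(n)$ otherwise.

**Q.E.D.**

**Proof of Theorem 1.** Draw the parameters from a grid of positive numbers of bit length $L_0^{O(1)}$. Take them so small that the constraints, and the objective on the enlarged ball, change by at most $\eta/4$. By the Schwartz–Zippel lemma, the grid can be chosen so that the hypersurface of Lemma 3 is avoided with probability at least $9/10$.

Consider case (a). Each binding set of the perturbed problem is a member of $\mathcal F$, possibly together with the ball. Recombine the constraints of this member, invertibly and over the rationals, so that their matrices are $B_1,\dots,B_s,0,\dots,0$, with the $B_j$ from Lemma 2. This is a linear change of the multipliers.

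If $\lambda_j$ multiplies a matrix of rank $\rho_j$, then every minor of $Q(\lambda)$ has degree at most $\rho_j$ in $\lambda_j$. Hence the polynomials

$$\det Q(\lambda),\qquad(\det Q(\lambda))^2\,q_i(x(\lambda))$$

have degree less than $d_j=2\rho_j+3$ in $\lambda_j$. Including the multiplier of the ball,

$$\prod_jd_j\le5^{k+1}n(2k)^k\Phi.\tag{2}$$

Compute these polynomials by interpolation and apply Lemma 4 to each $Z_J$. Test each resulting $x(\lambda)$ against all the perturbed constraints. If $(TR)$ is feasible, so is the perturbed problem, and by Lemma 3 a global minimizer of the latter survives the test. Select a survivor that is best to within $\eta/4$ and round it. The result is an $\eta$-solution.

In case (b), use all subsets of the at most $2m$ inequalities as the list. The span belonging to a subset is a subspace of $\operatorname{span}\{Q_1,\dots,Q_m\}$. Order an optimal basis of the latter by increasing rank, and choose a basis of the subspace whose last nonzero coordinates are in distinct positions. This shows that $\Phi(J)\le m^m\Phi(\{1,\dots,m\})$, and the same argument applies.

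**Q.E.D.**

# 4 A lower bound for each region

An *$N$-item Subset Sum instance* consists of integers $a_0,\dots,a_N$ of absolute value at most $2^{N^2}$. It is *solvable* if $a_0$ is the sum of a subfamily of $a_1,\dots,a_N$.

**Theorem 2** *Let $x^0\in\Omega$ be an $L$-conditioned point with binding set $J$. Suppose that $J$ has $k\ge1$ members, of which $k'$ are inequalities. Let $N$ be a positive integer such that*

$$2^N\le\frac{\Phi(J)^{1/24}}{n^2(2k)^k}\qquad\text{or}\qquad N\le k'/2.\tag{3}$$

*Then there is a string of $L^{O(1)}$ bits, depending only on $\Omega$, $x^0$, $L$ and $N$, with the following property. From this string and any $N$-item Subset Sum instance, one can compute in time $L^{O(1)}$ a feasible instance of $(TR)$ over $\Omega$, a tolerance $\eta$ and a threshold. The objective value of any $\eta$-solution is below the threshold if and only if the Subset Sum instance is solvable.*

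*If all constraints are convex inequalities and $\Omega\subseteq\{\|x\|\le2^L\}$, then this redundant ball can be used as the trust region.*

The first alternative in (3) is the main one. We shall find a subspace on which suitable combinations of the given constraints behave like constraints of our own choosing.

Throughout this section, $O(\cdot)$ outside an exponent hides a factor of at most $2^{L^C}$, where $C$ is an absolute constant. We use a number $\epsilon=2^{-L^{C'}}$. The hidden factors do not depend on $\epsilon$, and the integer $C'$ is chosen last, sufficiently large.

## 4.1 Prescribing quadratic forms on a subspace

Tverberg's theorem [22] states that any $(h-1)(s+1)+1$ points of $\mathbb R^s$ can be partitioned into $h$ sets whose convex hulls have a common point. Its use for compressing several matrices to multiples of the identity is due to Knill, Laflamme and Viola [14]. We also need the freedom to perturb the compression in any direction.

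**Lemma 5** *Let $C_1,\dots,C_s$ be rational symmetric $n\times n$ matrices of bit size $L^{O(1)}$, all of whose nontrivial real combinations have rank at least $sp$. Let $V$ be a real subspace of codimension at most $c$, and let $h\ge1$ satisfy*

$$p\ge2(s+1)c+2(s+1)^2h.$$

*Then there are a subspace $W\subseteq V$ of dimension at most $(s+1)h$, an $n\times h$ matrix $U$ with columns in $W$, and numbers $\gamma_i$ such that*

$$U^TC_iU=\gamma_iI,\qquad\|U\|=O(1),\qquad1/|\gamma_1|=O(1).$$

*Moreover, for all symmetric $h\times h$ matrices $A_1,\dots,A_s$ of norm $O(1)$, there is a matrix $Y$ of norm $O(1)$, linear in the $A_i$ and with columns in $W$, such that*

$$(U+\epsilon Y)^TC_i(U+\epsilon Y)=\gamma_iI+\epsilon A_i+O(\epsilon^2).\tag{4}$$

**Proof.** By Lemma 1, $M(X)$ has full column rank for generic $X\in\mathbb R^{n\times p}$. Also $X^TC_1X$ is generically nonsingular, since $\operatorname{rank}C_1\ge p$. Both properties hold off the zeros of a polynomial of degree at most $3n$, so they hold for some $X$ with entries in $\{0,\dots,3n\}$. By rationality, the least singular values of $M(X)$ and $X^TC_1X$ have reciprocals $O(1)$.

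Take the larger of the positive and negative spectral subspaces of $X^TC_1X$. In it, impose the conditions $Xz\in V$ and $C_iXz\in V$ for all $i$. The remaining subspace has dimension at least $(s+1)^2h$.

Choose in it, successively, orthonormal vectors $z_1,\dots,z_{(s+1)h}$ that are pairwise orthogonal for every form $X^TC_iX$. This is possible because each chosen vector imposes $s+1$ linear conditions on later ones.

Apply Tverberg's theorem to the points $(C_i[Xz_j])_{i=1}^s$, and let $\gamma$ be the common point. For each of the $h$ parts form the vector $\sum_j\sqrt{w_j}\,z_j$, where the $w_j$ are convex weights representing $\gamma$ in that part. These vectors are the orthonormal columns of a matrix $Z$. Then $U=XZ$ satisfies $U^TC_iU=\gamma_iI$. The bound on $\gamma_1$ follows from the choice of the spectral subspace.

The least singular value of $G=[C_1U,\dots,C_sU]$ is at least that of $M(X)$. Let $W$ be spanned by the columns of $U$ and $G$, and put

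$$Y=\tfrac12\,G(G^TG)^{-1}[A_1,\dots,A_s]^T.$$

Then $U^TC_iY=A_i/2$, which gives (4).

**Q.E.D.**

## 4.2 Matrices of different ranks

Assume the first alternative in (3), and let $g_i=\nabla q_i(x^0)$ for $i\in J$. Take a basis $B_1,\dots,B_s$ of $\operatorname{span}\{Q_i\mid i\in J\}$ from Lemma 2, with ranks $\rho_j$.

We set aside one matrix for the convex case. Let $S=\sum_{i\in J}Q_i$ if these $Q_i$ are positive semidefinite. Otherwise let $S$ be a basis element of largest rank. In both cases $\operatorname{rank}S\ge\rho_j$ for all $j$.

Some basis element of rank at least $(\operatorname{rank}S)/k$ occurs in $S$ with a nonzero coefficient. Discard that element. By (1), the following holds for every $R\le\operatorname{rank}S$:

$$\text{each nontrivial combination of $S$ and the remaining $B_j$ with $\rho_j\ge R$ has rank at least }R/(2k^2).\tag{5}$$

Let $R_0$ be the least power of 4 with $\sqrt{R_0}\ge100k^8$, so that $R_0\le(2k)^{16}$. Put $R_{\ell+1}=R_\ell^2$. A remaining $B_j$ has *level* $\ell$ if $R_\ell\le\rho_j<R_{\ell+1}$. Keep either the even or the odd levels, whichever contribute more to $\sum_j\log\rho_j$.

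To a kept level with $s_\ell\ge1$ matrices we assign $\beta_\ell=\lfloor(s_\ell-1)/3\rfloor$ *blocks*, each of dimension $\sqrt{R_\ell}$. Define the *capacity*

$$N_0=\sum_\ell\beta_\ell\log\sqrt{R_\ell}.$$

We have $\beta_\ell\ge s_\ell/3-1$. Also $\log R_\ell\ge\frac12\log\rho_j$ within level $\ell$, and $\sum_\ell\log R_\ell\le2\log n$ over the nonempty levels. Therefore

$$N_0\ge\frac{\log\Phi(J)-\log n-16k\log2k}{24}-\log n,\qquad\text{so}\qquad2^{N_0}\ge\frac{\Phi(J)^{1/24}}{n^2(2k)^k}.\tag{6}$$

In particular $N\le N_0\le L^2$.

Drop the levels without blocks. In each remaining level, name one matrix $P_\ell$, and give three others $B_{\nu0},B_{\nu1},B_{\nu2}$ to each block $\nu$. Call these matrices, together with $S$, the *selected* matrices. We regard $S$ as lying above all levels.

Pad the items with zeros to a total of $N_0$, and distribute them so that a block of level $\ell$ receives $\log\sqrt{R_\ell}$ items. Let $D_\nu$ be the diagonal matrix listing all subset sums of the items of block $\nu$. Grouping of this kind is familiar from lower bounds for $k$-SUM [18].

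We apply Lemma 5 to the levels in increasing order, producing $W_\ell$ and $U_\ell$. At level $\ell$ write $R=R_\ell$. The matrices $C_i$ are the selected matrices of level at least $\ell$, with $C_1=P_\ell$. The subspace $V$ consists of the vectors that

- are orthogonal to all $g_i$;
- lie in the kernels of the selected matrices of lower levels;
- are orthogonal to all earlier $W_{\ell'}$ with respect to every selected matrix.

Take $h=\beta_\ell\sqrt R\le k\sqrt R$ and $p=\lfloor R/(2k^3)\rfloor$.

The rank hypothesis of Lemma 5 follows from (5). Because we kept only one parity, selected matrices of lower levels have rank below $\sqrt R$. There are at most $k$ earlier spaces $W_{\ell'}$, each of dimension at most $2k^2\sqrt R$. Thus we may take

$$c\le k+k\sqrt R+2k^4\sqrt R\le4k^4\sqrt R.$$

The remaining hypothesis holds because

$$2(k+1)c+2(k+1)^2h\le24k^5\sqrt R\le R/(4k^3)\le p.$$

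In (4), prescribe for each $B_{\nu e}$ of the current level the matrix that equals $D_\nu^e$ on block $\nu$ and zero elsewhere, where $D_\nu^0=I$. Prescribe zero for all the other $C_i$. Let $\Lambda$ consist of the resulting matrices $U_\ell+\epsilon Y_\ell$, placed side by side.

Write $y_\nu$ for the part of a vector $y$ in block $\nu$, and $y^{(\ell)}$ for its part in level $\ell$. Put

$$z_{\nu e}(y)=y_\nu^TD_\nu^ey_\nu,\qquad e=0,1,2.$$

Cross terms between levels vanish by construction. Hence, for each selected matrix $B$,

$$B[\Lambda y]=\sum_\ell\gamma_{B,\ell}\|y^{(\ell)}\|^2+\epsilon z_B(y)+O(\epsilon^2\|y\|^2).\tag{7}$$

Here $z_B=z_{\nu e}$ if $B=B_{\nu e}$, and $z_B=0$ otherwise. Moreover $\gamma_{B,\ell}=0$ when $\ell$ exceeds the level of $B$.

The matrix $(\gamma_{P_\ell,\ell'})$ is therefore triangular. Its order is at most $k$, so by Lemma 5 its inverse has norm $O(1)$. This has two consequences. First,

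$$\|y\|^2=O\big(\max_\ell|P_\ell[\Lambda y]|\big),\qquad\text{and hence}\qquad\|y\|=O(\|\Lambda y\|).\tag{8}$$

Second, subtracting a combination of the $P_\ell$ from $B_{\nu e}$ removes the first sum in (7). So there are coefficients $\alpha^{\nu e}_i=O(1)$, independent of the items, such that

$$\sum_{i\in J}\alpha_i^{\nu e}Q_i[\Lambda y]=\epsilon z_{\nu e}(y)+O(\epsilon^2\|y\|^2).\tag{9}$$

## 4.3 The objective function

Consider the quadratic function

$$\Psi(z)=\sum_\nu\Big[(z_{\nu0}-1)^2+\big(z_{\nu0}z_{\nu2}-z_{\nu1}^2\big)\Big]+\Big(\sum_\nu z_{\nu1}-a_0\Big)^2.$$

Let $H=N2^{N^2}$ and $\omega=(4k(H+3))^{-2}$. Note that $H$ and $1/\omega$ are $O(1)$.

**Lemma 6** *If the instance is solvable, then $\Psi(z(y))=0$ for some $y$ whose blocks are coordinate unit vectors. Otherwise $\Psi(z(y))>\omega$ for all $y$.*

**Proof.** For the first assertion, select in each block the appropriate subset sum.

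For the second, every term of $\Psi(z(y))$ is nonnegative by the Cauchy–Schwarz inequality. Suppose that $\Psi(z(y))\le\omega$. Then $|z_{\nu0}-1|\le\sqrt\omega$.

The weights $(y_\nu)_j^2/z_{\nu0}$ define a probability distribution on the diagonal entries of $D_\nu$. Its mean is $z_{\nu1}/z_{\nu0}$ and its variance is at most $4\omega$. Some entry $d_\nu$ is thus within $2\sqrt\omega$ of the mean, and

$$|z_{\nu1}-d_\nu|\le(H+2)\sqrt\omega<1/(4k).\tag{10}$$

There are at most $k$ blocks, so the integer $\sum_\nu d_\nu-a_0$ has absolute value below 1. The instance is solvable.

**Q.E.D.**

**Proof of Theorem 2.** Put $\Delta=\epsilon^4$, $\eta=\Delta^6$ and $\xi=x-x^0$. For $i\in J$,

$$q_i(x)=g_i^T\xi+Q_i[\xi].\tag{11}$$

Where constraint $i$ binds, the quadratic form $Q_i[\xi]$ thus equals a linear function, which a quadratic objective is allowed to square. In Cases 1 and 3, the trust region has its center within $\Delta$ of $x^0$ and radius $O(\Delta)$, large enough to contain $x^0$ and the points constructed below.

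**Case 1.** The first alternative in (3) holds.

Define linear functions $\zeta_{\nu e}$ and the objective $f$ by

$$\zeta_{\nu e}(\xi)=-\frac1{\epsilon\Delta^2}\sum_{i\in J}\alpha_i^{\nu e}g_i^T\xi,$$

$$f(\xi)=\Psi(\zeta(\xi))+\Delta^{-3}\operatorname{dist}(\xi,\operatorname{range}\Lambda)^2-\Delta^{-4}\sum_{i\in J}q_i(x).$$

Suppose that $\xi=\Delta\Lambda y+w$ with $y=O(1)$ and $w=O(\Delta)$, and let $\sigma=\sum_{i\in J}|q_i(x)|$. By (9) and (11),

$$\zeta(\xi)=z(y)+O(\epsilon+u),\qquad u=\frac{\|w\|}{\epsilon\Delta}+\frac{\sigma}{\epsilon\Delta^2}.\tag{12}$$

First take an $\eta$-feasible point with $\xi=O(\Delta)$, and choose $w$ orthogonal to the range of $\Lambda$. Then $y=O(1)$ by (8). Put

$$\pi=\|w\|^2/\Delta^3+\sigma/\Delta^4.$$

The last two terms of $f$ add up to at least $\pi-O(\Delta^2)$. Since $\sigma=O(\Delta)$, we have $u^2=O(\epsilon^2\pi)$, and so $u+u^2=O(\epsilon(1+\pi))$. It follows that

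$$f(\xi)\ \ge\ \Psi(z(y))+\pi-O(\epsilon(1+\pi))\ \ge\ \Psi(z(y))-O(\epsilon).\tag{13}$$

Conversely, let $y$ have unit vectors as its blocks. The vector $\Delta\Lambda y$ is orthogonal to every $g_i$. If $E$ is the pseudoinverse of the matrix with rows $g_i^T$, then

$$w\mapsto-E\,\big(Q_i[\Delta\Lambda y+w]\big)_{i\in J}$$

is a contraction of a ball of radius $O(\Delta^2)$ into itself. At its fixed point all the constraints in $J$ bind, and the others remain slack. We obtain a feasible point with $\sigma=0$ and $w=O(\Delta^2)$. By (12),

$$f(\xi)=\Psi(z(y))+O(\epsilon).\tag{14}$$

By Lemma 6, (13) and (14), an $\eta$-solution has value at most $O(\epsilon)$ if the instance is solvable, and at least $\omega-O(\epsilon)$ if it is not. We take $\omega/2$ as the threshold.

**Case 2.** The first alternative holds, the constraints are convex, and the trust region is $\{\|x\|\le2^L\}$.

Put $T(\xi)=-\sum_{i\in J}g_i^T\xi$ and $T_0=\sum_\ell\gamma_{S,\ell}\beta_\ell$. Add to $f$ the nonnegative term

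$$\epsilon^{-3}\big(T(\xi)/\Delta^2-T_0\big)^2.$$

At the points constructed for (14), equations (7) and (11) give $T(\xi)=S[\xi]=\Delta^2(T_0+O(\epsilon^2))$. Hence (14) remains valid. To use (13), it suffices to prove that each $\eta$-feasible point with $f\le1$ has $\xi=O(\Delta)$.

By convexity, $-g_i^T\xi\ge-\eta$ for all $i\in J$. Thus $|g_i^T\xi|\le|T(\xi)|+k\eta$. With $\tau=|T(\xi)|/\Delta^2$, we get

$$\Psi(\zeta(\xi))\ge-O\big(\epsilon^{-2}(1+\tau)^2\big).$$

The added term has the larger weight $\epsilon^{-3}$, so $f\le1$ forces $\tau=O(1)$. In the orthogonal decomposition $\xi=\Delta\Lambda y+w$, we then have $\|w\|^2/\Delta^3=O(\epsilon^{-2})$, that is, $w=O(\epsilon\Delta)$.

Also $S[\xi]\le T(\xi)+k\eta=O(\Delta^2)$. As $S\succeq0$, it follows that $S[\Lambda y]=O(1)$. Since $0\preceq Q_i\preceq S$, each $P_\ell[\Lambda y]$ is $O(1)$. Now (8) gives $y=O(1)$, and so $\xi=O(\Delta)$.

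**Case 3.** The second alternative in (3) holds.

This case is a local version of the classical hardness of the orthant [17]. For $2N$ binding inequalities put $s_i=-g_i^T\xi/\Delta$, and let

$$f=\sum_{j=1}^N\big[(s_{2j-1}+s_{2j}-1)^2+s_{2j-1}s_{2j}\big]+\Big(\sum_{j=1}^Na_js_{2j}-a_0\Big)^2.$$

If $s\ge0$ and $f\le\omega$, then each $s_{2j}$ is within $2\sqrt\omega$ of 0 or 1, and the instance is solvable. An $\eta$-feasible point has $s=O(1)$ and $s\ge-O(\Delta)$. For convex constraints and the large ball, it has $s=O(1/\Delta)$ and $s\ge-\eta/\Delta$. In either situation, an unsolvable instance gives $f\ge\omega-O(\Delta)$.

A solution of the instance gives a 0–1 vector $s^*$ with $f=0$. The contraction argument above yields $\xi=O(\Delta)$ with $q_i=-\Delta s_i^*$ for the chosen constraints and $q_i=0$ for the rest of $J$. This point is feasible and has $f=O(\Delta)$. The threshold $\omega/2$ works again.

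Finally, we describe the string. It stores the block structure and the instance-independent quantities $x^0$, $U_\ell$, $\alpha_i^{\nu e}$, $T_0$ and the linear maps defining $Y_\ell$, each to $L^{O(1)}$ bits. The matrices $D_\nu$ have order at most $n$, and $(\Lambda^T\Lambda)^{-1}=O(1)$ by (8). Hence a rational quadratic function within $\epsilon$ of $f$ on all $\eta$-feasible points can be computed in time $L^{O(1)}$. This rounding affects none of the estimates.

**Q.E.D.**

# 5 A classification and conclusions

Let $\mu(\Omega)$ be the largest number of strict local minimizers of $(TR)$, taken over all objectives and balls. For the ordinary trust region subproblem, Martínez [15] showed that there is at most one non-global local minimizer. In general we have the following bounds, which need no complexity assumption.

**Theorem 3** *For every regular region,*

$$\frac{\Phi^{1/24}}{n^2(2k)^k}\ \le\ \mu(\Omega)\ \le\ F\big(n(2k)^k\Phi\big)^{O(1)}.$$

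**Proof.** Surround finitely many strict local minimizers by disjoint closed balls on which they are the unique minimizers. Under a sufficiently small perturbation as in Subsection 3.1, with $\theta'>0$, the minimum over each ball is still attained in its interior. The upper bound now follows from Lemmas 3 and 4 and from (2).

For the lower bound, use Case 1 of the preceding proof, with a binding set attaining $\Phi$. Since $\mu(\Omega)\ge1$, by (6) we may assume $N_0\ge1$. Take $N=N_0$ and $a_i=2^{i-1}$, and omit the last square from $\Psi$.

By (13) and (10), each feasible point with $f\le\omega/2$ determines a tuple $(d_\nu)$ of diagonal entries, and this tuple is locally constant on the sublevel set. By (14), all $2^{N_0}$ tuples occur. Minimizing over each of the corresponding compact pieces gives $2^{N_0}$ local minimizers.

The estimates survive a sufficiently small generic perturbation. After it, the local minimizers are finite in number by Lemma 3, and hence strict. Now apply (6).

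**Q.E.D.**

For running times we use the following non-uniform form of the exponential time hypothesis [13].

**(H)** There is $\delta>0$ such that, for all large $N$, Boolean circuits deciding 3-SAT formulas with $N$ clauses have size at least $2^{\delta N}$.

**Corollary 1** *Assume (H). There are constants $c,C>0$ with the following property. For every region with an $L$-conditioned point as in Theorem 2, any circuit that solves $(TR)$ over that region for all inputs of length at most $L^C$ has size at least*

$$\max\left\{2^{k'},\ \frac{\Phi(J)^{1/24}}{n^2(2k)^k}\right\}^{c}-L^C.$$

**Proof.** The textbook reduction turns a formula with $N$ clauses into a Subset Sum instance with $O(N)$ items of $O(N)$ bits each. Compose it with the reduction of Theorem 2, whose string is built into the circuit. Bounded values of $N$ are absorbed by the term $L^C$.

**Q.E.D.**

In the next statement, algorithms are randomized and receive the list $\mathcal F$. Their running time is measured in the size $L$ of the region plus the input length $L_0$.

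**Corollary 2** *Assume (H), and let $\mathcal C$ be any class of regular regions.*

*(a) Problem $(TR)$ over $\mathcal C$ is solvable in polynomial time multiplied by a function of $m$ if and only if, on $\mathcal C$, $\Phi$ is at most a polynomial in $L$ multiplied by a function of $m$.*

*(b) Suppose that $F$ and $k^k$ are polynomially bounded in $L$ on $\mathcal C$, as is the case when $m=O(\log L/\log\log L)$. Then the following are equivalent:*

- *$(TR)$ over $\mathcal C$ is solvable in polynomial time;*
- *$\Phi$ is polynomially bounded in $L$;*
- *$\mu(\Omega)$ is polynomially bounded in $L$.*

**Proof.** Sufficiency of the bounds on $\Phi$ is Theorem 1(a), where $F\le2^m$ and $k\le m$. A bounded-error algorithm yields circuits of size polynomial in its running time and input length, so necessity follows from Corollary 1. The last equivalence is Theorem 3.

**Q.E.D.**

Three examples show how the criterion works. All lower bounds in them assume (H). The first is

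$$\begin{array}{lll}(EX_1)&\text{minimize}&q_0(x_1,\dots,x_m)\\&\text{subject to}&\|x_j\|^2\le1,\ x_j\in\mathbb R^{n_j},\ j=1,\dots,m.\end{array}$$

Here $\Phi=n_1\cdots n_m$. With $n_j=\lceil M^{1/j^2}\rceil$ we have $\Phi\le2^mM^2$, so the exponent of $M$ in the running time is independent of $m$. With $n_j=\lceil M^{1/j}\rceil$, the best possible exponent of $M$ grows like $\log m$.

In the second example, all the $Q_i$ differ from one common matrix by matrices of rank at most $\rho\ge1$, as limited-memory quasi-Newton matrices do. Then $\Phi(\{1,\dots,m\})\le n(2\rho)^{m-1}$. Theorem 1(b) gives polynomial time when $\rho$ is polylogarithmic in $n$ and $m=O(\log n/\log\log n)$, with no regularity assumption. The general bound $n^{O(m)}$ is not polynomial in this range.

The third example has a non-homogeneous objective and homogeneous constraints, a combination singled out for $m=2$ at the end of [24]:

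$$\begin{array}{lll}(EX_3)&\text{minimize}&q_0(x)\\&\text{subject to}&\sum_{j=1}^nj^{\,i-1}x_j^2\le\sum_{j=1}^nj^{\,i-1},\ i=1,\dots,m.\end{array}$$

Let $m\le n^{1/50}$. At the all-ones vector every constraint binds, and the gradients form twice a Vandermonde matrix. This point is therefore $L$-conditioned with $L=n^{O(1)}$. Each nontrivial combination of the constraint matrices has rank greater than $n-m$. By Theorem 2 and Corollary 1, the cost is at least $n^{\Omega(m)}-n^{O(1)}$. So an exponent linear in $m$ is necessary even for these fixed concentric ellipsoids, with only the objective varying.

Some questions remain. We have not matched the constants in the exponents of $\Phi$. For inequality constraints the factor $k^{O(k)}$ cannot be reduced to $2^{o(k)}$, by Corollary 1, but we do not know whether $2^{O(k)}$ suffices. Our lower bound concerns high accuracy, and it does not determine the cost of a superpolynomial number of binding sets. Finally, regions with complementarity constraints, such as those in [24], are covered by Theorem 1(b), but when they fail to be regular they lie outside the classification.
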